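# The Sobolev Norms in Which Feedforward Networks Are Universal Approximators on a Jordan Domain

Claude

*Autonomous unpublished manuscript*

**Abstract**—*We determine how the ability of feedforward networks to approximate a mapping and its derivatives on a fixed domain $U$ can depend on the number $m$ of derivatives and on the exponent $p$ used to measure error. The sets of pairs $(m,p)$ for which networks fail to be dense in $W_p^m(U)$, as $U$ ranges over planar Jordan domains, are exactly the countable unions of sets $\{m\}\times I$ with $m\ge2$ and $I$ an interval or a point. Thus failure can occur for a single pair, or precisely for prime $m$, but never precisely for a Cantor set of exponents. We also show that, for $1<p<\infty$, one network can approximate the derivatives of any two consecutive orders on every Jordan domain. No other pair of orders has this property.*

**Keywords**—Feedforward networks, Sobolev space, Jordan domain, Simultaneous approximation.

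## 1. INTRODUCTION

That single hidden layer networks can approximate an unknown mapping together with its generalized derivatives was established by Hornik, Stinchcombe, and White (1990) (HSW). Their conditions on the activation function were later relaxed by Hornik (1991) and others (see Pinkus, 1999). Their condition on the input domain has received less attention in the network literature. To obtain denseness in the Sobolev space $W_p^m(U)$, HSW require that functions smooth on the whole input space be dense there.

Formally, this is a separate requirement for each pair $(m,p)$. However, both of the sufficient conditions quoted by HSW secure it for all pairs at once. Their example of a bad domain, an interval with a point removed, is bad for all $m\ge1$ and all $p$. One might guess that a domain is simply good or bad, or at worst that there is a threshold in $m$ or $p$. We therefore ask: *for which sets of pairs $(m,p)$ can networks be universal on one and the same domain?*

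HSW also point out that weights suited to one derivative need not suit another, and then show that on regular domains one set of weights serves for all. This raises a second question: *which orders of derivatives can always share a set of weights when the boundary is irregular?*

The closest earlier work concerns approximation by smooth functions. Domains on which it fails were given by Amick (1979), Kolsrud (1981), Bishop (1996), and O'Farrell (1997). Koskela (1999) exhibited dependence on $p$ at order one, and Maz'ya and Netrusov (1995) showed that bounded functions need not be dense at higher orders. On planar Jordan domains, approximation always succeeds for $m=1$ (Lewis, 1987; Koskela & Zhang, 2016). Nandi, Rajala, and Schultz (2019) proved that it succeeds for any one order taken alone, and recorded the case of $W_p^m(U)$, $m\ge2$, as unknown.

We answer both questions for Jordan domains, the second for $p>1$. Our results imply that denseness can fail when $m\ge2$. Their main content, however, lies in identifying every possible pattern of failure, which requires proving denseness at all the remaining pairs.

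Section 2 fixes notation and states the earlier results we need. Section 3 gives the main results. Section 4 describes the domains and comments on learning, and Section 5 concludes. Proofs are in the Mathematical Appendix.

## 2. BACKGROUND ON FUNCTION SPACES AND DOMAINS

Throughout, $U$ is a nonempty bounded open subset of $\mathbb R^r$ and $1\le p<\infty$. We write $\|\cdot\|_{p,U}$ for the norm of $L_p(U)$ and $\nabla^kf$ for the array of generalized derivatives of $f$ of order $k$. The space $W_p^m(U)$ consists of the functions with

$$\|f\|_{m,p,U}\equiv\sum_{k=0}^m\|\nabla^kf\|_{p,U}<\infty .$$

A *Jordan domain* is the bounded component of the complement of a simple closed curve in $\mathbb R^2$.

The class $\Sigma(G)$ of network output functions consists of the finite sums $\sum_j\beta_jG(\gamma_{j0}+\gamma_j^Tx)$. We assume that $G$ is smooth and that $0<\int|D^lG|<\infty$ for every $l\ge1$. The logistic and hyperbolic tangent functions qualify.

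THEOREM 2.1 (HSW, Corollary 3.4). *For every $f\in C_0^\infty(\mathbb R^r)$, every $m$, and every compact set $K$, there are $g_n\in\Sigma(G)$ with $\nabla^kg_n\to\nabla^kf$ uniformly on $K$ for $0\le k\le m$.* □

Conversely, every member of $\Sigma(G)$ agrees on $U$ with a member of $C_0^\infty(\mathbb R^r)$. The two classes therefore have the same closure in $W_p^m(U)$. We call the members of this closure *approximable*.

DEFINITION 2.2. *The failure set $\mathcal F(U)$ is the set of pairs $(m,p)\in\{0,1,2,\dots\}\times[1,\infty)$ for which $\Sigma(G)$ is not dense in $W_p^m(U)$.* □

This set does not depend on $G$ and contains no pair with $m=0$. For Jordan domains the following is known.

THEOREM 2.3 (Lewis, 1987; Koskela & Zhang, 2016, Corollary 1.2). *If $U$ is a Jordan domain, then $C^\infty(\mathbb R^2)$ is dense in $W_p^1(U)$ for $1\le p<\infty$.* □

THEOREM 2.4 (Nandi et al., 2019, Corollary 1.3). *If $U$ is a Jordan domain and $\nabla^kf\in L_p(U)$, then $\|\nabla^k(f-g_n)\|_{p,U}\to0$ for some $g_n\in C^\infty(\mathbb R^2)$.* □

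## 3. MAIN RESULTS

Our first result identifies all failure sets of Jordan domains. We count single points as intervals, and countable unions may be finite or empty.

THEOREM 3.1. *A set $F$ equals $\mathcal F(U)$ for some Jordan domain $U$ if and only if $F$ is a countable union of sets $\{m\}\times I$, with $m\ge2$ and $I\subset[1,\infty)$ an interval. The domain can be chosen with boundary of finite length.* □

Necessity follows from Theorem 2.3 and a restriction that holds for all bounded open sets.

LEMMA 3.2. *For every bounded open $U\subset\mathbb R^r$ and every $m$, the set $\{p:(m,p)\in\mathcal F(U)\}$ is a countable union of intervals.* □

For sufficiency we build domains that fail at one order and on one small interval of exponents.

DEFINITION 3.3. *Given an integer $M\ge2$ and $I=[p_1,p_2]\subset[1,\infty)$, put*

$$c_1=Mp_1,\qquad c_2=Mp_2,\qquad \omega(p)=(2c_2+2)/p-M .$$

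*We call $I$ short for $M$ if $c_2-c_1<1$ and $\omega(p_1)-\omega(p_2)<1/2$.* □

For each $M$, every interval is a countable union of short ones.

LEMMA 3.4. *If $I$ is short for $M$, the Jordan domain $V$ constructed in Section 4 has $\mathcal F(V)=\{M\}\times I$.* □

Some special cases show how irregular the dependence on $m$ and $p$ can be.

COROLLARY 3.5. *There is a Jordan domain on which $\Sigma(G)$ is dense in every $W_p^m$ except $W_2^2$. There is one on which denseness fails exactly when $m$ is prime, and one on which it fails exactly when $m\ge2$ and $p$ is rational. There is no bounded open set on which it fails exactly when $m\ge2$ and $p$ is irrational.* □

Success at a higher order is compatible with failure at a lower one because raising $m$ or $p$ shrinks the class of targets while strengthening the norm. The same patterns occur with any larger number of inputs.

COROLLARY 3.6. *For $r\ge3$, every set $F$ allowed by Theorem 3.1 is the failure set of a domain in $\mathbb R^r$ whose closure is homeomorphic to a closed ball.* □

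We turn to the second question. For $p>1$, the next result extends Theorem 2.3, which is the case $k=0$, to every order.

THEOREM 3.7. *Let $U$ be a Jordan domain, $1<p<\infty$, and $k\ge0$. If $\nabla^kf$ and $\nabla^{k+1}f$ belong to $L_p(U)$, then there are $g_n\in\Sigma(G)$ with*

$$\|\nabla^k(f-g_n)\|_{p,U}+\|\nabla^{k+1}(f-g_n)\|_{p,U}\to0 .\qquad\square$$

Here the boundary may even have positive area. No wider gap between the two orders is possible, even when all other orders are ignored.

THEOREM 3.8. *There is a Jordan domain $U$ such that, for all $k\ge0$, $m\ge k+2$, and $1\le p<\infty$, some $f\in W_p^m(U)$ satisfies*

$$\inf_{g\in\Sigma(G)}\big(\|\nabla^k(f-g)\|_{p,U}+\|\nabla^m(f-g)\|_{p,U}\big)>0 .\qquad\square$$

## 4. CONSTRUCTION OF THE DOMAINS AND SOME REMARKS ON LEARNING

Rooms joined by narrow passages are a classical source of examples in the theory of Sobolev spaces. We arrange them as a chain of levers.

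Fix $M\ge2$ and a short interval $I$. Since $\omega(p_1)>0$, we can choose distinct $t_1,\dots,t_{M-1}\in(0,1/2)$ so that

$$\Phi(t)\equiv\prod_{j<M}(1-t/t_j),\qquad \mu\equiv\Phi(1)\qquad\text{satisfy}\qquad|\mu|=2^{\omega(p_1)+1/2}.$$

Choose $\lfloor c_2\rfloor+1$ further distinct points $t_j\in(0,1/2)$, $j\ge M$. Let $\delta\in(0,1/4)$ be smaller than each $t_j$ and than the distance between any two of them. For $n\ge n_0$, with $n_0$ large and even, put

$$\ell=\ell_n=2^{-n},\qquad\varepsilon=\varepsilon_n=\ell_n^{2c_2},\qquad\lambda=\lambda_n=\exp(-n^3).$$

Let $(\tau_n,\nu_n)$ be the standard basis of $\mathbb R^2$, in the usual order for even $n$ and in the reverse order for odd $n$. Put $h_{n_0}=0$ and $h_{n+1}=h_n+\ell_n\tau_n$. These points form a staircase converging to a point that we call the *tip*.

In the *local coordinates* $(t,s)$ defined by $x=h_n+\ell_n(t\tau_n+s\nu_n)$, *cell* $n$ is the union of the following rectangles:

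- the *lever* $L_n=(\lambda,1)\times(-\varepsilon,0)$;
- the *link* $Q_n=(-\eta,\lambda+\eta)\times(-\eta,0)$, with *base point* $(0,0)$;
- for each $j$, the *tooth* $(t_j,t_j+\eta)\times(-\eta,\lambda+\eta)$, with *base point* $(t_j,0)$;
- for each $j$, the *room* $(t_j,t_j+\delta)\times(\lambda,\lambda+\delta)$.

Teeth with $j<M$ are *pins*, and the others are *clamps*. Links and teeth together are *necks*. The width of a neck is

$$\eta=\lambda^{c_1-1}\ \text{ for links and pins},\qquad\eta=\lambda^{c_2-1}\exp(-n^2)\ \text{ for clamps}.$$

In both cases $\eta\le\lambda$. Each neck shares a square of side $\eta$ with each rectangle it joins. A tooth joins $L_n$ to a room, and $Q_n$ joins $L_{n-1}$ to $L_n$ for $n>n_0$.

The *chain* $V$ is the union of all cells. In the coordinates of cell $n$, its rooms lie in $t<3/4$, while all later cells lie in $t>3/4$ and touch cell $n$ only through $Q_{n+1}$. The rectangles are thus joined in a tree, and $\partial V$ consists of two polygonal arcs of finite length converging to the tip. Hence $V$ is a Jordan domain. Using the standard basis in the usual order for every $n$ gives another Jordan domain, the *straight chain*.

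The following picture may help in reading the proof. Regard $f$ as the vertical displacement of an elastic structure. For $m=M$ and $p\in I$, the rooms are heavy, the pins and links act as ball joints, and the clamps offer no resistance. Each lever then multiplies the motion of its predecessor by $\mu$. This motion has finite norm, but a bounded function can follow it only by bending some lever at great cost. For larger $p$ the clamps engage, and for smaller $p$ the links give way. The right angles keep the motion from reappearing in derivatives at higher orders.

The failures in Section 3 apply to every globally smooth model, so more units, more layers, or a different learning procedure cannot remove them. Corollary 3.5 also shows that universality on a given domain under one derivative-based loss cannot be inferred from universality under neighboring losses.

## 5. SUMMARY AND CONCLUDING REMARKS

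On Jordan domains, universality at one order $m\ge2$ places no restriction on universality at any other. At each such order the bad exponents can form any countable union of intervals, and nothing else. For $p>1$, Theorems 2.4, 3.7, and 3.8 show that a finite set of orders can always share one set of weights exactly when its largest and smallest members differ by at most one.

We have not settled whether Theorem 3.7 holds for $p=1$. Nor have we determined which failure sets containing pairs with $m=1$ occur for general open sets.

## REFERENCES

Adams, R. A. (1975). *Sobolev spaces*. New York: Academic Press.

Amick, C. J. (1979). Approximation by smooth functions in Sobolev spaces. *Bulletin of the London Mathematical Society*, **11**, 37–40.

Bishop, C. J. (1996). A counterexample concerning smooth approximation. *Proceedings of the American Mathematical Society*, **124**, 3131–3134.

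Fonseca, I., & Müller, S. (1999). A-quasiconvexity, lower semicontinuity, and Young measures. *SIAM Journal on Mathematical Analysis*, **30**, 1355–1390.

Giacomini, A., & Trebeschi, P. (2007). A density result for Sobolev spaces in dimension two, and applications to stability of nonlinear Neumann problems. *Journal of Differential Equations*, **237**, 27–60.

Hornik, K. (1991). Approximation capabilities of multilayer feedforward networks. *Neural Networks*, **4**, 251–257.

Hornik, K., Stinchcombe, M., & White, H. (1990). Universal approximation of an unknown mapping and its derivatives using multilayer feedforward networks. *Neural Networks*, **3**, 551–560.

Kolsrud, T. (1981). Approximation by smooth functions in Sobolev spaces, a counterexample. *Bulletin of the London Mathematical Society*, **13**, 167–169.

Koskela, P. (1999). Removable sets for Sobolev spaces. *Arkiv för Matematik*, **37**, 291–304.

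Koskela, P., & Zhang, Y. R.-Y. (2016). A density problem for Sobolev spaces on planar domains. *Archive for Rational Mechanics and Analysis*, **222**, 1–14.

Lewis, J. L. (1987). Approximation of Sobolev functions in Jordan domains. *Arkiv för Matematik*, **25**, 255–264.

Maz'ya, V., & Netrusov, Y. (1995). Some counterexamples for the theory of Sobolev spaces on bad domains. *Potential Analysis*, **4**, 47–65.

Nandi, D., Rajala, T., & Schultz, T. (2019). A density result for homogeneous Sobolev spaces on planar domains. *Potential Analysis*, **51**, 483–498.

O'Farrell, A. G. (1997). An example on Sobolev space approximation. *Bulletin of the London Mathematical Society*, **29**, 470–474.

Pinkus, A. (1999). Approximation theory of the MLP model in neural networks. *Acta Numerica*, **8**, 143–195.

Stein, E. M. (1970). *Singular integrals and differentiability properties of functions*. Princeton: Princeton University Press.

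## MATHEMATICAL APPENDIX

By Theorem 2.1 we may work with smooth functions in place of networks. Constants $C$ may depend on $m$, $p$, and the domain, but not on $f$ or $n$. We use the following consequence of a partition of unity and the denseness theorem for domains with the segment property (Adams, 1975, Theorem 3.18).

(∗) *A member of $W_p^m(U)$ is approximable if it vanishes near every boundary point at which $U$ is not locally a Lipschitz domain.*

Let $R$ be a rectangle with sides $a\ge b$, where $a\le2$ and $b\le1$, and let $m\ge1$. For $f\in W_p^m(R)$, let $P_R$ be the polynomial of degree less than $m$ with $\int_RD^\alpha(f-P_R)=0$ for $|\alpha|<m$. Transport each $D^\alpha(f-P_R)$ to the unit square, and apply Poincaré's inequality and the embedding $W_1^2\subset C$ there. This gives

$$\|\nabla^j(f-P_R)\|_{p,R}\le Ca^{m-j}\|\nabla^mf\|_{p,R},\qquad j\le m,\tag{1}$$

$$\sup_R|\nabla^j(f-P_R)|\le Ca^{m-j}|R|^{-1/p}\|\nabla^mf\|_{p,R},\qquad j\le m-2,\tag{2}$$

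where $|R|$ is the area of $R$. Downward induction on $j$ gives, within bounded distance of $R$,

$$|\nabla^jP_R|\le C|R|^{-1/p}\sum_{k=j}^{m-1}\|\nabla^kf\|_{p,R}.\tag{3}$$

Write $u_S$ for the mean of $u$ over $S$. If $S\subset R$ is a square of side $b$, integration along the length of $R$ gives

$$|u_S-u_R|\le b^{-1}\int_R|\nabla u|\le a|R|^{-1/p}\|\nabla u\|_{p,R}.\tag{4}$$

A square $S\subset R$ of side $\eta\le b$ can be enlarged within $R$ by successive doublings, the last possibly partial, to a square of side $b$. The step at side $\rho$ changes the mean by at most $C\rho^{1-2/p}\|\nabla u\|_{p,R}$. Hence

$$|u_S-u_R|\le C\big(a|R|^{-1/p}+\eta^{1-2/p}+\log(2/\eta)\big)\|\nabla u\|_{p,R}.\tag{5}$$

**Proof of Lemma 3.2.** Use the equivalent norm

$$N_p(f)=\Big(|U|^{-1}\int_U\Big(\sum_{k\le m}|\nabla^kf|\Big)^p\Big)^{1/p},$$

which is nondecreasing in $p$. For $\phi$ in a countable dense subset of $L_1(U)$ and $n\in\mathbb N$, consider $N_p(g)+n\|g-\phi\|_{1,U}$. Let $A_{\phi,n}(p)$ be its infimum over $g\in C_0^\infty(\mathbb R^r)$, and $B_{\phi,n}(p)$ its infimum over $g\in W_p^m(U)$. Both are finite and nondecreasing in $p$, and $A_{\phi,n}\ge B_{\phi,n}$. Denseness at $p$ implies equality at $p$ for all $\phi$ and $n$.

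Conversely, suppose that $p>1$ and that all these equalities hold. Given $f\in W_p^m(U)$ and $n$, choose $\phi$ with $\|f-\phi\|_{1,U}\le1/n$. Some smooth $g_n$ then has

$$N_p(g_n)+n\|g_n-\phi\|_{1,U}\le N_p(f)+2 .$$

The sequence $g_n$ tends to $f$ in $L_1(U)$ and is bounded in the reflexive space $W_p^m(U)$, so it tends weakly to $f$ there. Closed subspaces are weakly closed, so $f$ is approximable.

The bad exponents in $(1,\infty)$ therefore form the countable union of the sets $\{p>1:A_{\phi,n}(p)>B_{\phi,n}(p)\}$. A point of such a set is an interior point unless one of the two monotone functions jumps there. Each set is thus the union of an open set and a countable set. Adding $p=1$ if necessary completes the proof. □

**Proof of Lemma 3.4.** There are seven steps. Fix $m\ge1$, $p$, and $f\in W_p^m(V)$, and let $n$ be large. Let $T_n$ be the union of the cells with index at least $n$, and put

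$$a_n=\|f\|_{m,p,T_{n-1}},\qquad E=\ell^{m-2/p}a_n,\qquad H=\varepsilon^{-1/p}E,\qquad H_j=H+\ell^{j-m}E .$$

Then $a_n\to0$, the $H_j$ are nonincreasing in $j$, and

$$H_j\le2H\quad\text{if }(m-j)p\le2c_2.\tag{6}$$

The norm $\|\cdot\|_{m,p,\cdot}$ always refers to the original coordinates. Unless stated otherwise, all other derivatives and norms refer to the local coordinates of cell $n$. Passing from local to original coordinates multiplies the $L_p$ norm of a derivative of order $j$ by $\ell^{2/p-j}$. In particular, $\|\nabla^jf\|_{p,T_{n-1}}\le\ell^{j-m}E$. Write $P_n=P_{L_n}$. By (3), on bounded sets,

$$|\nabla^jP_n|\le C\ell^{j-m}H,\qquad|\nabla^jP_R|\le C\ell^{j-m}E\quad\text{for each room $R$ of cell }n.\tag{7}$$

Fix a smooth function $\chi$ equal to $1$ on $(-\infty,1/3]$ and to $0$ on $[2/3,\infty)$.

*Step 1: Estimates at a neck.* For a neck $Q$ of cell $n$, put $\sigma_k=\lambda^k(\lambda\eta)^{-1/p}$. Call $Q$ *rigid at depth $k$* if $\sigma_k\le1$ for large $n$, and *loose at depth $k$* if $\sigma_k\ge\exp(n^2/p)$ for large $n$. By the choice of widths:

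- links and pins are rigid at depth $k$ if $kp\ge c_1$, and loose otherwise;
- clamps are rigid at depth $k$ if $kp>c_2$, and loose otherwise.

Let $z$ be the base point of $Q$ and let $R$ be either rectangle it joins. We claim that

$$|\nabla^j(P_Q-P_R)(z)|\le C(\varepsilon^{-1/p}+\sigma_{m-j})\|\nabla^mf\|_{p,Q\cup R}\le C(H+\sigma_{m-j}E),\qquad j<m.\tag{8}$$

First take a point of the shared square in place of $z$. For $j\le m-2$, apply (2) on $Q$ and on $R$. For $j=m-1$, apply (4) on $Q$ and (5) on $R$ to $u=\nabla^{m-1}f$, noting that $\eta^{1-2/p}\le\sigma_1$ and $\log(2/\eta)\le Cn^3\le C\varepsilon^{-1/p}$. The point $z$ is at distance $O(\lambda)$, and $\lambda^{k-j}\sigma_{m-k}=\sigma_{m-j}$. Taylor's formula therefore gives (8).

If $Q$ is rigid at depth $k$, then (7) and (8) give, for $0\le j\le m-k$,

$$|\nabla^jP_n(z)|\le CH_j\quad\text{for a tooth},\qquad|\nabla^j(P_n-P_{n-1})(0)|\le CH\quad\text{for the link}.\tag{9}$$

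We also need to *join* two polynomials $A$ and $B$ of degree at most $m$ across a neck. We use $B+\chi(y/\lambda)(A-B)$, where $y=t$ for a link and $y=s$ for a tooth. Suppose that the coefficients of $A$ and $B$ are bounded by $K$, and that all derivatives of $A-B$ of order less than $k$ vanish at $z$, where $0\le k\le m$. By Leibniz's rule, the derivatives of the join up to order $m$ have $L_p(Q)$ norm at most

$$CK\lambda^{k-m}|Q|^{1/p}\le CK/\sigma_{m-k}.$$

If $Q$ is loose at depth $m-k$ and $K$ grows at most geometrically in $n$, then the norms $\|\cdot\|_{m,p,Q}$ of these joins are summable over $n$. We then call the joins *negligible*.

*Step 2: Cutting at a link.* Let $i$ be the least positive integer with $ip\ge c_1$, and put $d=m-i$. Let $J$ be the Taylor polynomial of $P_{Q_n}$ of degree $d$ at $0$, with $J=0$ if $d<0$.

For $d<k<m$, $k\ge0$, the link is loose at depth $m-k$, so (7) and (8) give $|\nabla^kP_{Q_n}(0)|\le C\sigma_{m-k}E$. Together with (1), this yields

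$$\|\nabla^j(f-J)\|_{p,Q_n}\le C\lambda^{m-j}E+C|Q_n|^{1/p}\sigma_{m-j}E\le C\lambda^{m-j}E,\qquad j\le m .$$

By Leibniz's rule,

$$\|\chi(t/\lambda)(f-J)\|_{m,p,Q_n}\le Ca_n.\tag{10}$$

We claim that $f$ is approximable if, for all large $n$,

$$|\nabla^jP_n(0)|\le CH_j,\qquad0\le j\le d.\tag{11}$$

By (8) and (11), the coefficients of $J$ of degree $j$ are bounded by $CH_j$. Write $J=J'+J''$, where $J'$ contains the terms with $(m-j)p>2c_2$. The coefficients of $J'$ of degree $j$ are bounded by $C\ell^{j-m}E$, and those of $J''$ by $CH$. Define

$$f_n=\begin{cases}f&\text{on the cells before cell }n,\\ J+\chi(t/\lambda)(f-J)&\text{on }Q_n,\\ J'+\chi(t/\delta)J''&\text{on }L_n,\\ J'&\text{on all other rectangles.}\end{cases}$$

These formulas agree on overlaps. The sets $T_n$ are uniformly bounded in local coordinates, so $\|J'\|_{m,p,T_n}\le Ca_n$. The terms involving $J''$ occur only on $L_n\cup Q_n$, which has local area $O(\varepsilon)$, so they also contribute at most $Ca_n$. With (10) we get $\|f-f_n\|_{m,p,V}\le Ca_n\to0$. Finally, $f_n-J'$ vanishes near the tip, so $f_n$ is approximable by (∗). This proves the claim.

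*Step 3: The effect of several rigid teeth.* Suppose that $k\le m$ and that at least $k$ teeth of each cell are rigid at depth $k$. Then

$$|\partial_t^a\partial_s^bP_n(t,0)|\le CH_{\min(a+b,\,m-k)},\qquad 0\le t\le1,\quad a\ge0,\quad0\le b\le m-k.\tag{12}$$

For $a+b=m-k$, the derivative is a polynomial in $t$ of degree less than $k$. By (9) it is bounded by $CH_{m-k}$ at $k$ fixed points, so its coefficients obey the same bound. This proves (12) for $a+b\ge m-k$. For smaller $a$, integrate repeatedly from the base point of a rigid tooth, using (9) for the initial values.

The argument uses $f$ only on cell $n$. It therefore applies equally to $P_{n-1}$ in the coordinates of cell $n-1$, with the same $H_j$ up to constant factors.

*Step 4: Denseness holds unless $c_1\le mp\le c_2$ and $m\ge M$.* We verify (11), which is vacuous if $d<0$. So let $d\ge0$. Let $i'$ be the least positive integer with $i'p>c_2$. Each cell has at least $i'$ clamps, and $i'\in\{i,i+1\}$ because $c_2-c_1<1$.

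If $i'=i$, then (12) with $k=i$ gives (11).

Suppose that $i'=i+1$ and $d\ge1$. Then $i'p\le2ip\le2c_2$, so $H_{d-1}\le2H$ by (6). Applying (12) with $k=i'$ gives all of (11) except the bound on $\partial_s^dP_n(0)$. By (9), this derivative differs from $\partial_s^dP_{n-1}(0)$ by at most $CH$. The chain turns through a right angle, so the $s$ direction of cell $n$ is the $t$ direction of cell $n-1$. Hence (12) for cell $n-1$, with $a=d$ and $b=0$, bounds $\partial_s^dP_{n-1}(0)$ by $CH$. Again (11) holds.

It remains to consider $i'=i+1$ and $d=0$, in which case $c_1\le mp\le c_2$. If $m<M$, the $M-1$ pins are rigid at depth $m$, and (12) with $k=m$ gives (11).

*Step 5: A recursion in the remaining cases.* From now on $c_1\le mp\le c_2$ and $m\ge M$. Links and pins are then rigid at depth $m$ and loose at depth $m-1$, and clamps are loose at depth $m$. Put

$$v_n=P_n(0),\qquad w_n=\varepsilon^{-1/p}\ell^{M-2/p}=2^{n\omega(p)}.$$

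By (7), the coefficients of $P_n$ of degree at least $M$ are $O(w_na_n)$. By (9) and (6), so are the values of $P_n$ at the base points of the pins, since $H\le w_na_n$. Lagrange interpolation at $0,t_1,\dots,t_{M-1}$ gives

$$P_n(t,0)=v_n\Phi(t)+O(w_na_n),\qquad0\le t\le1 .$$

Setting $t=1$ and applying (9) to the next link, we obtain

$$|v_{n+1}-\mu v_n|\le Cw_na_n.\tag{13}$$

*Step 6: Denseness holds if $m>M$.* Here $p\le c_2/(M+1)$, so

$$\omega(p)\ge\omega(p_2)+(2c_2+2)/c_2>\omega(p_1)+1/2 .$$

Thus $\rho\equiv|\mu|2^{-\omega(p)}<1$. By (13), $|v_{n+1}|/w_{n+1}\le\rho|v_n|/w_n+Ca_n$, and therefore $v_n=o(w_n)$. The polynomial $J$ of Step 2 is now a constant, and $J=v_n+O(H)=o(w_n)$ by (8).

Let $\Psi(t)=(1-t)\Phi(t)$. Define $f_n$ to be $f$ on the cells before cell $n$, $J\Psi(t)$ on $L_n$, and zero on the rooms of cell $n$ and on all rectangles beyond $Q_{n+1}$. Across the teeth of cell $n$ and across $Q_{n+1}$, use joins. On $Q_n$, use $\chi(t/\lambda)(f-J)$ plus the join of $J$ to $J\Psi$.

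We have $\Psi(0)=1$, and $\Psi$ vanishes at the pins and at $t=1$. All the joins are therefore negligible. Since $\Psi$ has degree $M$,

$$\|J\Psi\|_{m,p,L_n}\le C|J|\varepsilon^{1/p}\ell^{2/p-M}=C|J|/w_n\to0 .$$

With (10), this gives $f_n\to f$ in $W_p^m(V)$. Each $f_n$ is approximable by (∗), and hence so is $f$.

*Step 7: Denseness fails if $m=M$.* Now $p\in I$. Since $I$ is short,

$$2^{\omega(p)}<|\mu|<2^{\omega(p)+1}.\tag{14}$$

Let $N(f)=\|f\|_{p,V}+\|\nabla^Mf\|_{p,V}$, in the original coordinates. For $m=M$, inequality (13) holds with $N(f)$ in place of $a_n$. Indeed, derivatives of intermediate order entered its proof only through the bound on $|P_R|$ for rooms. In local coordinates a room is a square of fixed size, on which those derivatives are controlled by $f$ and $\nabla^Mf$. Similarly, $|v_n|\le C_nN(f)$ for each fixed $n$.

By (14), $\sum w_n|\mu|^{-n}<\infty$. Hence the linear functional

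$$\Lambda(f)\equiv\lim_{n\to\infty}\mu^{-n}v_n\quad\text{exists and satisfies}\quad|\Lambda(f)|\le CN(f).\tag{15}$$

For $g\in C^\infty(\mathbb R^2)$ the numbers $v_n$ are bounded by (3), so $\Lambda(g)=0$.

Define $\phi=\mu^n\Phi(t)$ on $L_n$ and $\phi=0$ on the rooms, with joins across the necks. On the first link, continue the polynomial of the first lever. The polynomials being joined agree at the base points of all pins and links, so all joins are negligible. Moreover,

$$\|\phi\|_{M,p,L_n}\le C|\mu|^n\ell^{1-M}(\varepsilon\ell^2)^{1/p}=C|\mu|^n2^{-n(\omega(p)+1)},\tag{16}$$

which is summable by (14). Thus $\phi\in W_p^M(V)$. It has $v_n=\mu^n$, so $\Lambda(\phi)=1$, and $\phi$ is not approximable. □

**Proof of Theorem 3.1.** Necessity follows from Theorem 2.3 and Lemma 3.2. For sufficiency, write $F$ as the union of sets $\{M_k\}\times I_k$, $k=1,2,\dots$, with $I_k$ short for $M_k$.

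Let $B=(-1,0)\times(0,1)$. Let $V_k$ be a scaled and translated copy of the chain for $(M_k,I_k)$, with initial point $h_{n_0}$ at $(0,2^{-k})$ and with diameter and perimeter less than $2^{-k-3}$. Scaling does not change a failure set. The $V_k$ have disjoint closures, and each meets $B$ in the initial square of its first link. Hence $U=B\cup\bigcup_kV_k$ is a Jordan domain with boundary of finite length. Choose a smooth $\zeta_k$ equal to $1$ near the tip of $V_k$, with compact support that misses the closures of $B$ and of the other chains.

Let $(m,p)\in\{M_k\}\times I_k$, and take $\phi$ and $\Lambda$ from Step 7 for $V_k$. Then $\zeta_k\phi$, extended by zero, belongs to $W_p^m(U)$ and has $\Lambda(\zeta_k\phi)=1$. It is therefore not approximable.

Now let $(m,p)\notin F$ and $f\in W_p^m(U)$. After subtracting an extension of $f|_B$ to $W_p^m(\mathbb R^2)$, we may assume that $f=0$ on $B$. Then $f=\sum_kf1_{V_k}$, with convergence in $W_p^m(U)$. By Lemma 3.4 there are smooth $g_n\to f$ in $W_p^m(V_k)$, and so $\zeta_kg_n\to\zeta_kf$ in $W_p^m(U)$. The remainder $(1-\zeta_k)f1_{V_k}$ is approximable by (∗). Thus every term of the sum is approximable, and so is $f$. □

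**Proof of Corollary 3.5.** Apply Theorem 3.1 and Lemma 3.2. The irrational numbers in $[1,\infty)$ are uncountable and contain no interval of positive length. □

**Proof of Corollary 3.6.** We show that $U'=U\times(0,1)^{r-2}$ has the same failure set as the Jordan domain $U$. If $f(x)$ is approximable on $U'$, averaging the smooth approximants over the last $r-2$ variables $y$ shows that it is approximable on $U$.

Conversely, by higher order reflection and a cutoff in $y$, any member of $W_p^m(U')$ extends to a Sobolev function periodic in $y$. Its Fejér means in $y$ converge in $W_p^m(U')$. They are finite sums of members of $W_p^m(U)$ multiplied by trigonometric functions of $y$. Denseness on $U$ thus implies denseness on $U'$. The statement about the closure follows from the Schoenflies theorem. □

The proof of Theorem 3.7 needs a form of Theorem 2.3 that also controls gradients on $\partial U$. We prove it by planar duality, a method used for related problems by Giacomini and Trebeschi (2007).

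LEMMA A.1. *Let $U$ be a Jordan domain, $1<p<\infty$, and $u\in W_p^1(U)$. There are $u_n\in C^\infty(\mathbb R^2)$ with $u_n\to u$ in $L_p(U)$ and $\nabla u_n\to1_U\nabla u$ in $L_p(\overline U)$.* □

**Proof.** By truncation we may assume that $u$ is bounded. Let $q=p/(p-1)$, and let $X\in L_q(\overline U;\mathbb R^2)$ annihilate all smooth gradients. Extended by zero, $X$ is divergence free. Hence $X=\nabla^\perp v\equiv(-\partial_2v,\partial_1v)$ for some $v$ locally in $W_q^1(\mathbb R^2)$. The exterior of $U$ is connected, so we may take $v=0$ there.

Every circle centered at a point $z\in\partial U$ contains an arc of the exterior. Integration along almost every such circle gives

$$\|v\|_{q,B(z,\rho)}\le2\pi\rho\,\|\nabla v\|_{q,B(z,\rho)} .$$

Let $U_\rho$ be the part of $U$ within distance $\rho$ of $\partial U$. Covering it by such discs of radius $2\rho$ with bounded overlap gives $\|v\|_{q,U_\rho}\le C\rho\|X\|_q$.

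Choose $\zeta\in C_0^\infty(U)$ with $0\le\zeta\le1$, $\zeta=1$ on $U\setminus U_\rho$, and $|\nabla\zeta|\le C/\rho$. Since $\zeta v$ has compact support in $U$,

$$0=\int_U\nabla^\perp(\zeta v)\cdot\nabla u=\int_U\zeta X\cdot\nabla u+O\big(\|X\|_q\|\nabla u\|_{p,U_\rho}\big).$$

Letting $\rho\to0$ gives $\int_UX\cdot\nabla u=0$. By the Hahn–Banach theorem, there are smooth $u_n$ with $\nabla u_n\to1_U\nabla u$ in $L_p(\overline U)$.

After adding constants and passing to a subsequence, Poincaré's inequality on interior subdomains gives $u_n\to u$ almost everywhere in $U$. Let $\Theta$ be smooth and bounded, with bounded derivative, and equal to the identity near $[-\|u\|_\infty,\|u\|_\infty]$. By dominated convergence, the functions $\Theta(u_n)$ have both required properties. □

**Proof of Theorem 3.7.** The case $k=0$ follows from Lemma A.1, so let $k\ge1$. We approximate the derivatives of order $k$ separately and then restore their compatibility. The correction is the standard one for operators of constant rank (see Fonseca & Müller, 1999).

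For $Y=(Y_0,\dots,Y_k)$, put $(\mathcal CY)_j=\partial_2Y_j-\partial_1Y_{j+1}$, $0\le j<k$. The field $Y_j=\partial_1^{k-j}\partial_2^jf$ belongs to $W_p^1(U)$ and has $\mathcal CY=0$. Lemma A.1 gives smooth $Y^n\to Y$ in $W_p^1(U)$ with $\mathcal CY^n\to0$ in $L_p(\overline U)$. Choose $\psi_n\in C_0^\infty(\mathbb R^2)$, equal to $1$ near $\overline U$, such that $b^n\equiv\psi_n\mathcal CY^n\to0$ in $L_p(\mathbb R^2)$.

The symbol of $\mathcal C$ is $\mathrm iA(\xi)$, where $A(\xi)$ is a real $k\times(k+1)$ matrix, linear in $\xi$ and of rank $k$ for $\xi\ne0$. Define

$$\widehat{Z^n}=-\mathrm i\,A^T(AA^T)^{-1}\,\widehat{b^n}.$$

The multiplier is imaginary, odd, and homogeneous of degree $-1$, hence locally integrable in the plane. Thus $Z^n$ is real and smooth, and $\mathcal CZ^n=b^n$. Multipliers that are homogeneous of degree zero and smooth off the origin are bounded on $L_p$ for $1<p<\infty$ (Stein, 1970, Chapter IV). Therefore $\nabla Z^n\to0$ in $L_p(\mathbb R^2)$. After subtracting its mean over a disc containing $\overline U$, we have $Z^n\to0$ in $W_p^1(U)$.

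The field $W=Y^n-Z^n$ satisfies $\mathcal CW=0$ on a neighborhood of $\overline U$. By the Schoenflies theorem we may take this neighborhood simply connected. There $(W_j,W_{j+1})=\nabla W_j'$ for smooth functions $W_0',\dots,W_{k-1}'$, which satisfy the same compatibility relations. After $k$ such integrations we obtain a smooth $g_n$ whose derivatives of order $k$ are the components of $Y^n-Z^n$. Multiplying by a cutoff equal to $1$ near $\overline U$ and applying Theorem 2.1 completes the proof. □

**Proof of Theorem 3.8.** Steps 1, 5, and 7 in the proof of Lemma 3.4 did not use the right angles, so they hold for straight chains. Form $U$ as in the proof of Theorem 3.1 from countably many straight chains whose sets $\{M\}\times I$ cover $\{2,3,\dots\}\times[1,\infty)$.

Given $k$, $m$, and $p$, select a chain $V$ with $M=m-k$ and $p\in I$, and translate so that its base points lie on $x_2=0$. With $\phi$ as in Step 7 and $\zeta$ the cutoff at the tip of $V$, put $f=\zeta x_2^k\phi/k!$, extended by zero.

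Multiplication by $x_2^k$ raises the order of agreement at every base point by $k$. The joins in $x_2^k\phi$ are therefore negligible at order $m=M+k$. On $L_n$, its derivatives in the original coordinates are $O(|\mu|^n\ell^{1-M})$, so the bound (16) applies to them. Hence $f\in W_p^m(U)$.

Near the tip, $\partial_2^kf=\phi$. For every $g\in\Sigma(G)$, (15) therefore gives

$$1=\Lambda\big(\partial_2^k(f-g)\big)\le C\big(\|\nabla^k(f-g)\|_{p,U}+\|\nabla^m(f-g)\|_{p,U}\big).\qquad\square$$
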